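# Is There a Tradeoff Between Information and Arithmetic for Bellman's Equation in the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many payoff evaluations and arithmetic operations are needed, uniformly in $d$, to solve a discounted Bellman equation on $[0,1]^d$ at one state to within $\varepsilon$. The discount factor and the finite number of actions are fixed. The payoffs lie in the unit ball of a weighted Sobolev space whose nonincreasing weights have sum-exponent $p_\gamma\in(0,1)$. Algorithms are deterministic straight-line programs. Precomputation from the transition densities is free, but each stored constant has $\varepsilon^{-o(1)}$ digits. Let $a^*=\max(1,2p_\gamma)$. In the worst case over densities that do not depend on the current state, we prove that $\varepsilon^{-a-o(1)}$ evaluations and $\varepsilon^{-b-o(1)}$ operations suffice if and only if

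$$a\ge a^*\qquad\text{and}\qquad b\ge 2+2(a^*-1)\frac{(2-a)_+}{2-a^*}.$$

Thus, with the fewest evaluations, the exponent of arithmetic is exactly twice the exponent of information. Additional evaluations lower it if and only if $p_\gamma>1/2$. The pair $(a^*,2a^*)$ is also attained for densities that depend on the current state with integrable weighted Sobolev norm. The lower bounds use no unproved hypothesis from complexity theory.

## 1 Introduction

This paper compares two costs of the *Bellman problem*: approximate, at a given state $s^*$, the solution $V^*$ of

$$V(s)=\max_{1\le k\le m}\big[\pi_k(s)+\beta E_kV(s)\big],\qquad E_kV(s)=\int_{[0,1]^d}V(t)\,p_k(t|s)\,dt. \tag{1}$$

The first cost is the number of evaluations of the payoffs $\pi_k$. The second is the number of arithmetic operations performed on their values. The discount factor $\beta\in(0,1)$ and the number of actions $m\ge2$ are fixed, whereas $d$ is arbitrary.

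Rust, Traub and Woźniakowski (RTW, 2002) placed (1) in a family of *quasi linear contractions*. They regard the densities $p_k$ as known, allow free precomputation, and take the payoffs from the weighted Sobolev spaces of Sloan and Woźniakowski (1998). They measure the two costs by two exponents of $\varepsilon^{-1}$, the *strong exponent of information* and the *strong exponent of arithmetic operations*.

Their bound on the second exponent is always twice their bound on the first. The pair is $(2,4)$ for arbitrary *IID* densities, meaning densities that do not depend on $s$. It is $(1,2)$ for suitable densities and rapidly decreasing weights. These results require smooth iterates, and their extension to (1) was left as a conjecture. In their footnote 9, RTW also remark that for a nonlinear problem the two costs might conflict.

We ask whether the factor two belongs to their algorithm or to the problem. More exactly, *which pairs of exponents can one algorithm attain?* We answer this for straight-line programs whose precomputed constants have $\varepsilon^{-o(1)}$ digits, in the worst case over payoffs of norm at most one and over a class of densities. Let $p_\gamma\in(0,1)$ be the sum-exponent of the weights and let $a^*=\max(1,2p_\gamma)$.

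(a) For IID densities, the efficient pairs form the line segment from $(a^*,2a^*)$ to $(2,2)$ if $p_\gamma>1/2$. If $p_\gamma\le1/2$, the only efficient pair is $(1,2)$.

(b) The pair $(a^*,2a^*)$ is attainable whenever the weighted Sobolev norm of $p_k(t|\cdot)$ has a bounded integral in $t$. This includes the Markov densities of RTW on the unit cube. For those densities and $p_\gamma\le1/2$ we obtain the conjectured pair $(1,2)$, and neither exponent can be lowered once the constant defining their class is at least 3.

For example, take the weights $\gamma_j=j^{-4/3}$ and IID densities. About $\varepsilon^{-3/2}$ evaluations suffice, but a program that uses so few needs about $\varepsilon^{-3}$ operations. With about $\varepsilon^{-2}$ evaluations it needs only about $\varepsilon^{-2}$ operations.

Gaps between the two costs are known for problems constructed for the purpose, see Wasilkowski and Woźniakowski (1993) and Novak and Woźniakowski (1999). They are also known in decentralized control if $P\ne NP$, see Papadimitriou and Tsitsiklis (1986). For dynamic programming, the lower bound of Chow and Tsitsiklis (1989) counts evaluations. Randomized polynomial algorithms were given by Rust (1997), under assumptions examined by Bray (2022), and by Beck, Jentzen, Kleinberg and Kruse (2023) for general transition laws. We know of no published determination of a tradeoff for (1). The exponent $a^*$ alone is what the approximation results of Wasilkowski (1984) and Krieg and Ullrich (2021) lead one to expect. Our concern is its price in arithmetic.

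The lower bound counts programs, as in Shannon (1949). It uses the spectrum of a threshold-type kernel on the discrete cube, an idea we take from Li, Wang and Woodruff (2021). They show that about $D\eta^{-2}$ bits are needed to sketch a $D$-dimensional subspace of $L_1$ with accuracy $\eta$, even for randomized sketches. In the worst case setting we need, and prove, a bound of about $D^2\eta^{-2}$. The additional factor $D$ produces the tradeoff. The upper bound combines weighted sparse grids (Wasilkowski and Woźniakowski, 1999), least squares recovery (Krieg and Ullrich, 2021), and a deterministic form of the multilevel method (Heinrich, 1998; Giles, 2008).

Section 2 defines the problem and the cost model. Section 3 proves the lower bounds, and Section 4 constructs the basic quadrature algorithm. Section 5 treats the IID case and Section 6 general Markov densities. Section 7 gives an example, and Section 8 discusses limitations. Two technical lemmas are proved in the appendix.

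## 2 The Bellman Problem and Its Two Exponents

Throughout the paper $1\ge\gamma_1\ge\gamma_2\ge\dots>0$, and we assume that

$$p_\gamma=\inf\Big\{q>0:\sum_j\gamma_j^q<\infty\Big\}\in(0,1).$$

It follows that for every $q\in(0,p_\gamma)$,

$$\gamma_d\ge d^{-1/q}\quad\text{for infinitely many } d. \tag{2}$$

The space $F=F_{d,\gamma}$ is the tensor product of the spaces on $[0,1]$ with squared norms $g(0)^2+\gamma_j^{-1}\int_0^1 g'(t)^2dt$, for $j\le d$. Its reproducing kernel is

$$K(s,t)=\prod_{j\le d}\big(1+\gamma_j\min(s_j,t_j)\big).$$

Hence $\|g\|_\infty\le\kappa\|g\|_F$, where $\kappa^2=\prod_{j\ge1}(1+\gamma_j)<\infty$.

Payoffs are *admissible* if $\|\pi_k\|_F\le1$ for all $k$. In that case $\|V^*\|_\infty\le\kappa/(1-\beta)$. We use the absolute error, since $V^*$ need not belong to $F$. We write $f(x)=\max_kx_k$, denote the Euclidean norm by $|\cdot|$, and put

$$a^*=\max(1,2p_\gamma),\qquad \rho(q)=\frac{2q}{1-q}.$$

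**Definition 1.** A *program* is a finite list of instructions of two kinds.

1. An *evaluation* returns $\pi_k(t)$. Each coordinate of $t$ is a constant or the result of an earlier operation.
2. An *operation* returns $x+y$, $x-y$, $xy$, $x/y$, $\max(x,y)$ or the indicator of $x\le y$. Here $x$ and $y$ are constants or results of earlier instructions.

Instructions are executed exactly, and the last result is the output. The program has *word length* $w$ if all its constants have the form $i2^{-w}$ with integers $|i|\le4^w$. △

The program may depend in any way on $d$, $\varepsilon$, $s^*$ and the densities, so precomputation is free. The algorithm of RTW is a list of this kind, apart from the rounding of its constants. RTW charge evaluations of a general function $f$ separately. We charge a maximum of $m$ numbers as $m-1$ operations.

**Definition 2.** The pair $(a,b)$ is *attainable* for a class of densities if for every $\delta>0$ there is a number $C$ with the following property. For all $d$, $s^*$, $\varepsilon\le1/2$ and all $p_1,\dots,p_m$ in the class, some program with

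$$n\le C\varepsilon^{-a-\delta}\ \text{evaluations},\qquad T\le C\varepsilon^{-b-\delta}\ \text{operations},\qquad \text{word length } w\le C\varepsilon^{-\delta}$$

computes $V^*(s^*)$ to within $\varepsilon$ for all admissible payoffs. △

**Examples** of classes:

1. *IID densities.* These are all densities of the form $p_k(t|s)=p_k(t)$.
2. *The class $\mathcal M_L$*, where $L\ge1$. It consists of the densities with $\int\|p_k(t|\cdot)\|_F\,dt\le L$, and it contains all IID densities.
3. *The class $P_L$ of RTW*, on the unit cube. It is defined by $\sup_s\|p_k(\cdot|s)\|_{L_2}\le L$ and $\int\|p_k(t|\cdot)\|_F^2\,dt\le L^2$. It is contained in $\mathcal M_L$.

From now on $C$ and $c$ denote positive numbers that may depend on $m,\beta,\gamma$ and other fixed parameters. They never depend on $d$, $\varepsilon$, $s^*$, the densities or the payoffs.

## 3 Lower Bounds

We first construct many measures that can be told apart by integrating absolute values of linear functions.

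Let $r$ be odd, $N=2^r$ and $1\le D\le N$. An *array* $X$ is an $N\times D$ matrix with rows $x_y\in\{-1,1\}^D$, indexed by $y\in\{-1,1\}^r$. Define

$$\Phi_X(z,v)=\frac1N\sum_y\big|\langle z,y\rangle+\langle v,x_y\rangle\big|,\qquad z\in\{-1,1\}^r,\quad v\in\mathbb R^D,\ |v|\le1.$$

**Lemma 1.** *There is a family of at least $\frac12e^{ND/16}$ arrays, any two of which satisfy*

$$\sup_{z,v}|\Phi_X(z,v)-\Phi_{X'}(z,v)|\ge\frac1{32\,r^{3/2}}\sqrt{\frac DN}.$$

**Proof:** *Step 1: two matrices.* Consider the symmetric $N\times N$ matrices

$$M_{zy}=\frac{\operatorname{sgn}\langle z,y\rangle}N,\qquad W_{zy}=\operatorname{Im}\prod_{j=1}^r\frac{1+\mathrm i\,z_jy_j}2 .$$

Note that $|W_{zy}|\le N^{-1/2}$. The characters $y\mapsto\prod_{j\in S}y_j$ are eigenvectors of both matrices, and both eigenvalues vanish when $|S|$ is even.

Let $r=2h+1$ and $|S|=2l+1$. The eigenvalue of $W$ is $\operatorname{Im}\mathrm i^{|S|}=(-1)^l$. The eigenvalue of $M$ is the Fourier coefficient of the majority function, which by O'Donnell (2014, Theorem 5.19) equals

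$$(-1)^l\binom hl\binom{2h}{2l}^{-1}\binom{2h}h4^{-h}.$$

Vandermonde's identity and log-concavity give $\binom{2h}{2l}\le(h+1)\binom hl^2$. We also have $\binom{2h}{2l}\le\binom{2h}h$ and $\binom{2h}h\ge4^h/r$. Hence the modulus of this eigenvalue is at least

$$(h+1)^{-1/2}\binom{2h}h^{1/2}4^{-h}\ge\frac1{r\sqrt N}.$$

Let $P$ be the projection onto odd functions, so that $(PX)_y=(x_y-x_{-y})/2$. We have shown that, as quadratic forms,

$$WM\ \ge\ \frac{P}{r\sqrt N}. \tag{3}$$

*Step 2: flat arrays.* Call $X$ *flat* if for all $z$ and $y$,

$$|(WX)_z|\le4\sqrt{rD}\qquad\text{and}\qquad|\langle(WX)_z,x_y\rangle|\le4\sqrt{rD}.$$

Choose $X$ uniformly at random. Each entry of $WX$ is a sum of independent signs whose squared coefficients add to at most 1. Moreover,

$$\langle(WX)_z,x_y\rangle=W_{zy}D+\sum_{y'\ne y}W_{zy'}\langle x_{y'},x_y\rangle .$$

The first term has modulus at most $\sqrt D$, since $D\le N$. Given $x_y$, the second is a sum of independent signs whose squared coefficients add to at most $D$.

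There are at most $2N^2$ sums in all. By Hoeffding's inequality, each exceeds $\sqrt{7r}$ times its standard deviation in modulus with probability at most $2e^{-7r/2}$. We have $4N^2e^{-7r/2}\le\frac12$ and $1+\sqrt{7r}\le4\sqrt r$. So at least half of all arrays are flat.

*Step 3: packing.* Call $X$ and $X'$ *far* if the squares of the entries of $P(X-X')$ add to at least $ND/4$. Fix $X'$ and choose $X$ at random. Taking one row from each pair $\{y,-y\}$ gives $ND/2$ independent entries of $PX$. Each differs from the corresponding entry of $PX'$ with probability at least $1/2$, and each difference contributes at least 2 to the sum of squares.

By Hoeffding's inequality, $X$ fails to be far from $X'$ with probability at most $e^{-ND/16}$. A maximal family of pairwise far flat arrays therefore has at least $\frac12e^{ND/16}$ members.

*Step 4: separation.* Let $X$ and $X'$ be two members, and put $Y=X-X'$. By (3),

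$$\sum_z\big\langle(WX)_z-(WX')_z,\,(MY)_z\big\rangle\ge\frac{ND}{4r\sqrt N}.$$

After interchanging $X$ and $X'$ if necessary, we find $z$ with $\langle(WX)_z,(MY)_z\rangle\ge D/(8r\sqrt N)$.

Take $v=-(WX)_z/(4\sqrt{rD})$. Flatness gives $|v|\le1$ and $|\langle v,x_y\rangle|\le1\le|\langle z,y\rangle|$. Therefore

$$\Phi_X(z,v)=\frac1N\sum_y|\langle z,y\rangle|+\langle v,(MX)_z\rangle .$$

By convexity of the absolute value, the same formula holds for $X'$ with "$\ge$" in place of "$=$". Thus $\Phi_{X'}(z,v)-\Phi_X(z,v)\ge-\langle v,(MY)_z\rangle$, which is at least the stated bound. △

**Theorem 1.**

*(i) If $(a,b)$ is attainable for the uniform density, then $a\ge a^*$.*

*(ii) If $(a,b)$ is attainable for the IID densities bounded by 8, then $b\ge2$.*

*(iii) If $(a,b)$ is attainable for all IID densities and $a<2$, then $b\ge a+\rho(p_\gamma)(1-a/2)$.*

**Proof:** Give all actions the same IID density $p$, and let $\pi_1=\pi$ and $\pi_2=\dots=\pi_m=-\pi$. Then

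$$V^*(s^*)=|\pi(s^*)|+\frac\beta{1-\beta}\int|\pi(t)|\,p(t)\,dt. \tag{4}$$

For $\omega\in(0,1]$ let $\varphi(t)=\max(-1,\min(1,(2t-1)/\omega))$. For $u\in\mathbb R^d$ let $\pi^u(s)=\sum_ju_j\varphi(s_j)$. By the Cauchy–Schwarz inequality and $\sum_j\gamma_j<\infty$,

$$\|\pi^u\|_F^2=\Big(\sum_ju_j\Big)^2+\frac4\omega\sum_j\frac{u_j^2}{\gamma_j}\le\frac{C|u|^2}{\omega\gamma_d}. \tag{5}$$

*Part (i).* Let $t_1,\dots,t_n$ be the points at which the program evaluates the zero payoffs. It gives the same output for every $\pi$ that vanishes at these points. By (4), each such admissible $\pi$ has $\int|\pi|\le C\varepsilon$.

For $d=1$ take $\pi(t)=\sqrt{\gamma_1}\operatorname{dist}(t,\{0,t_1,\dots,t_n\})$. Its integral is at least $c/(n+1)$, so $a\ge1$.

If $n<d$, take $\omega=1$ and a unit vector $u$ for which $\pi^u$ vanishes at all the points. Then $\int(\pi^u)^2=1/3$ and $\int(\pi^u)^4\le1/3$, so Hölder's inequality gives $\int|\pi^u|\ge1/3$. By (5), an error below $c\sqrt{\gamma_d}$ requires $n\ge d$. Now (2) yields $a\ge2p_\gamma$.

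*Counting programs.* Let $d=r+D$ and $\omega<1$. For an array $X$, let $p_X$ be uniform on the union of the $N$ congruent cubes on which $(\varphi(s_1),\dots,\varphi(s_d))$ equals one of the vectors $(y,x_y)$.

For $u=A(z,v)$ with $A>0$ we have $\int|\pi^u|\,p_X=A\,\Phi_X(z,v)$. By (5), these payoffs are admissible for $A=c\sqrt{\omega\gamma_d/r}$. So for any two arrays from Lemma 1 there is an admissible payoff at which the two values (4) differ by at least

$$c\,r^{-2}\sqrt{\omega\gamma_dD/N}. \tag{6}$$

If (6) exceeds $2\varepsilon$, no program is correct for two of these densities.

An operand or a coordinate can be chosen in at most $2\cdot4^w+1+n+T$ ways. Hence the number of programs with at most $n$ evaluations, at most $T$ operations and word length $w$ is at most

$$\exp\big(C(nd+T)(w+\ln(n+T+2))\big).$$

Let $n$ and $T$ be the largest counts among the programs that Definition 2 provides for our densities. Whenever (6) exceeds $2\varepsilon$, we obtain

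$$C\varepsilon^{-\delta}(nd+T)\ge ND/16-1. \tag{7}$$

By deleting unused evaluations we may assume that $n\le2T+1$.

*Part (ii).* Take $D=1$ and $\omega=1/d$, so that $p_X\le2(1-1/d)^{-d}\le8$. Fix $q\in(0,p_\gamma)$ and $\nu\in(0,2)$. By (2) and monotonicity, infinitely many even $d$ satisfy $\gamma_d\ge(d+1)^{-1/q}$. For these $d$ put $r=d-1$ and $\varepsilon=N^{-1/\nu}$.

Then (6) is at least $cN^{-1/2}d^{-C}$, which exceeds $2\varepsilon$ for large $d$. Since $d=O(\ln\varepsilon^{-1})$ and $n\le2T+1$, inequality (7) gives $b+2\delta\ge\nu$. Let $\delta\to0$ and $\nu\to2$.

*Part (iii).* Take $\omega=1/2$. Fix

$$0<q<p_\gamma,\qquad a<\nu<2,\qquad0<\tau<\rho(q)(1-\nu/2).$$

By (i) we have $\nu>2p_\gamma$, and so $\tau<\rho(p_\gamma)(1-p_\gamma)=2p_\gamma<\nu$.

For $d$ as in (2), put $\varepsilon=d^{-1/\tau}$. Let $r$ be the least odd integer with $N=2^r\ge\varepsilon^{-\nu}$, and let $D=d-r$. For large $d$ we have $d/2\le D\le N$. Since $\sqrt{d\gamma_d}\ge d^{-1/\rho(q)}$, the quantity (6) is at least

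$$c\,r^{-2}\varepsilon^{\tau/\rho(q)+\nu/2}.$$

The exponent is less than 1, so this exceeds $2\varepsilon$ for large $d$.

If $a+2\delta<\nu$, then $\varepsilon^{-\delta}nd=o(ND)$. Hence (7) gives $T\ge c\,\varepsilon^{\delta-\nu-\tau}$. Since $\delta$ is arbitrarily small, $b\ge\nu+\tau$. Finally let $\tau$ increase to its bound, $\nu\to a$ and $q\to p_\gamma$. △

## 4 Algorithms

The main task in solving (1) is to integrate $f(Q)$, where $Q=(Q_1,\dots,Q_m)$ has components in $F$. The function $f(Q)$ has kinks, so we approximate $Q$ before applying $f$.

Fix $q\in(a^*/2,1)$ and write $\rho=\rho(q)$, so that $\rho>2$. For $\ell\ge0$ let

$$\lambda_\ell=2^{-\ell},\qquad D_\ell=\lambda_\ell^{-\rho},\qquad\sigma_\ell=\lambda_\ell D_\ell^{-1/2}.$$

Then $D_\ell=\sigma_\ell^{-2q}$. Let $\mu$ be any probability measure on $[0,1]^d$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. No constant below depends on $\mu$. The next two lemmas are proved in the appendix.

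**Lemma 2.** *There are point sets $X_0\subset X_1\subset\cdots$ with $|X_\ell|\le C(\ell+1)D_\ell$ such that for all $g\in F$,*

$$\|g\|_\mu\le CD_\ell^2\max_{x\in X_\ell}|g(x)|+\sigma_\ell\|g\|_F. \tag{8}$$

*There are also linear maps $R_\ell:F\to F$ of norm at most 1, of the form $R_\ell g(t)=\sum_{x\in X_\ell}\alpha_{\ell,x}(t)g(x)$ with $|\alpha_{\ell,x}(t)|\le C2^{C\ell}$, such that*

$$\|g-R_\ell g\|_\infty\le2\lambda_\ell\|g\|_F,\qquad\|g-R_\ell g\|_\mu\le2\sigma_\ell\|g\|_F.$$

**Lemma 3.** *Let $A:F\to F$ be linear with $\|Ag\|_\infty\le\lambda\|g\|_F$ and $\|Ag\|_\mu\le\sigma\|g\|_F$. Let $\mathcal U\subset F^m$ be finite, and let $\psi:[0,1]^d\to\mathbb R^e$ be measurable with $|\psi|\le1$. For $u\in\mathcal U$ and $g\in F^m$ with all $\|g_k\|_F\le1$, put*

$$G_{u,g}=f(u_1+Ag_1,\dots,u_m+Ag_m)-f(u).$$

*For every $N\ge2$ there are points $t_1,\dots,t_N$ such that, for all these $u$ and $g$,*

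$$\Big|\frac1N\sum_{i=1}^NG_{u,g}(t_i)\psi(t_i)-\int G_{u,g}\psi\,d\mu\Big|\le\frac C{\sqrt N}\bigg(\lambda+\sqrt{\ln|\mathcal U|}\,\Big(\sigma+\lambda\sqrt{\tfrac{\ln N}N}\Big)\bigg),$$

*where $C$ depends only on $m$.*

In the next theorem, $\tilde O$ hides constants and powers of $h+\ln(3/\theta)$. In later sections it hides constants and powers of $\ln\varepsilon^{-1}$.

**Theorem 2.** *Fix $B\ge1$. Let $\psi$ be as in Lemma 3, let $\theta\in(0,1]$, and let $h\ge0$ be an integer. For all $Q$ with $\|Q_k\|_F\le B$, the vector $\int f(Q)\psi\,d\mu$ can be computed to within $\theta$, using real constants, from the values of $Q$ at*

$$\tilde O\big(\lambda_h^2\theta^{-2}+D_h\big)$$

*points that do not depend on $Q$. The number of operations is*

$$\tilde O\big(\theta^{-2}(\lambda_h^2D_h+e)+D_h(D_h+e)\big).$$

**Proof:** Let $Q^{(-1)}=0$, let $Q^{(\ell)}=R_\ell Q$ componentwise for $0\le\ell\le h$, and let $Q^{(h+1)}=Q$. Then

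$$f(Q)=\sum_{\ell=0}^{h+1}\big[f(Q^{(\ell)})-f(Q^{(\ell-1)})\big].$$

Consider the term with index $\ell$, and put $\theta'=\theta/(2h+4)$. We have $Q^{(\ell)}_k-Q^{(\ell-1)}_k=A(Q_k/B)$ for a linear map $A$. By Lemma 2, this map satisfies the assumptions of Lemma 3 with $\lambda=C\lambda_\ell$ and $\sigma=C\sigma_\ell$.

The components of $Q^{(\ell-1)}$ lie in a ball of radius $B$ in a fixed subspace of dimension $\tilde O(D_\ell)$. Let $\mathcal U$ be the $m$-th power of a $\theta'/(4\kappa)$-net of this ball. By the usual volume bound we can take $\ln|\mathcal U|=\tilde O(D_\ell)$. Replacing $Q^{(\ell-1)}$ by a nearby $u\in\mathcal U$, while keeping $g=Q/B$, changes the term by at most $\theta'/2$ at every point. This changes its quadrature error by at most $\theta'$.

Since $\sqrt{D_\ell}\,\sigma_\ell=\lambda_\ell$, the bound of Lemma 3 is at most $\theta'$ for some

$$N_\ell=\tilde O(\lambda_\ell^2\theta^{-2}+D_\ell).$$

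The sum of the $h+2$ quadratures then has error at most $\theta$.

The algorithm needs $Q$ on $X_h$ and at the $N_{h+1}$ points of the last quadrature. At each point of the quadrature with index $\ell$, it performs $\tilde O(D_\ell+e)$ operations with precomputed coefficients. Summing over $\ell$ gives the stated count, because $\lambda_\ell^2D_\ell$ increases with $\ell$. △

The level $h$ controls the tradeoff. Up to level $h$, the values at quadrature points are computed from a common set of samples. Beyond it they are obtained by new evaluations.

**Rounding.** We construct the programs of the next two sections with real constants and error $\varepsilon/2$. They use only sums, differences, maxima and multiplications by constants. Their inputs and constants are bounded by $C\varepsilon^{-C}$. Their depth is $O(\ln^2\varepsilon^{-1})$ when long sums are arranged in binary trees.

By induction on the depth, perturbing all inputs and constants by at most $\eta\le1$ changes the output by at most $\eta\exp(C\ln^3\varepsilon^{-1})$. If $t'$ is obtained by rounding the coordinates of $t$ down to $w$ binary digits, then

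$$|\pi_k(t)-\pi_k(t')|^2\le K(t,t)-K(t',t')\le\kappa^22^{-w}\sum_j\gamma_j .$$

Hence word length $O(\ln^3\varepsilon^{-1})$ gives total error at most $\varepsilon$, for every $d$.

## 5 The IID Case

For IID densities we have $V^*=f(\pi+\beta y^*)$, where $y^*\in\mathbb R^m$ is the fixed point of

$$y\mapsto\Big(\int f(\pi(t)+\beta y)\,p_k(t)\,dt\Big)_{k\le m}.$$

This map is a $\beta$-contraction in the maximum norm.

Start from $y^0=0$. Compute each integral by Theorem 2 with $d\mu=p_k\,dt$, $\psi=1$ and $\theta=(1-\beta)\varepsilon/4$. By induction,

$$\|y^i-y^*\|_\infty\le\beta^i\frac\kappa{1-\beta}+\frac\varepsilon4,$$

and Theorem 2 applies at every step with $B=2+2\kappa/(1-\beta)$. After $O(\ln\varepsilon^{-1})$ steps, $f(\pi(s^*)+\beta y^i)$ is within $\varepsilon/2$ of $V^*(s^*)$.

Given $a\in[2q,2]$, take the least $h$ with $\lambda_h\le\varepsilon^{1-a/2}$. Then $\lambda_h^2\theta^{-2}=O(\varepsilon^{-a})$ and $D_h=O(\varepsilon^{-\rho(1-a/2)})$. The inequality $a\ge2q$ gives $\rho(1-a/2)\le a$, and $\rho>2$ gives $a+\rho(1-a/2)\ge2$. Therefore

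$$n=\tilde O(\varepsilon^{-a}),\qquad T=\tilde O\big(\varepsilon^{-a-\rho(1-a/2)}\big).$$

The set of attainable pairs is closed, so we may let $q$ decrease to $a^*/2$. The exponent of $T$ tends to

$$a+\rho(a^*/2)\Big(1-\frac a2\Big)=2+2(a^*-1)\frac{2-a}{2-a^*}.$$

If $p_\gamma\le1/2$, this equals 2, the bound of Theorem 1(ii). If $p_\gamma>1/2$, it equals the bound of Theorem 1(iii). For $a\ge2$ we use the pair $(2,2)$ and Theorem 1(ii). Together with Theorem 1(i), this proves our main result.

**Theorem 3.** *The pair $(a,b)$ is attainable for the class of IID densities if and only if*

$$a\ge a^*\qquad\text{and}\qquad b\ge2+2(a^*-1)\frac{(2-a)_+}{2-a^*}.$$

*In particular, the least exponent of information is $a^*$ and the least exponent of arithmetic operations is 2. They can be attained together if and only if $p_\gamma\le1/2$.*

## 6 General Markov Transition Densities

When the densities depend on $s$, the expectations $E_kV$ are functions rather than numbers. We split them into orthogonal blocks and compute the later blocks less accurately.

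**Theorem 4.** *For every $L\ge1$, the pair $(a^*,2a^*)$ is attainable for $\mathcal M_L$. No pair with $a<a^*$, and no pair $(a^*,b)$ with $b<2a^*$, is attainable for $\mathcal M_L$.*

**Proof:** The negative statements follow from Theorem 3, since $\mathcal M_L$ contains the IID densities.

*The measure.* Let $\chi(t)=\sum_k\|p_k(t|\cdot)\|_F$. Let $\mu$ be the average of the point mass at $s^*$ and the probability measure with density proportional to $\chi$. Put $L'=2mL$ and

$$\psi_k(t)=\frac{\int\chi}{mL}\cdot\frac{p_k(t|\cdot)}{\chi(t)}\in F,$$

with $\psi_k(t)=0$ if $t=s^*$ or $\chi(t)\notin(0,\infty)$. Then $\|\psi_k(t)\|_F\le1$ and

$$E_kV=L'\int V\psi_k\,d\mu,\qquad\|E_kV\|_F\le L'\int|V|\,d\mu. \tag{9}$$

*The blocks.* Take the sets $X_j$ of Lemma 2. Let $\Pi_j$ be the orthogonal projection of $F$ onto the span of $\{K(\cdot,x):x\in X_j\}$, and let $\Pi_{-1}=0$. Let $Z_j$ be the range of $\Pi_j-\Pi_{j-1}$. We represent its elements by their coordinates in an orthonormal basis.

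Functions orthogonal to the range of $\Pi_j$ vanish on $X_j$. So (8) gives, with $C_0=\max(\kappa,\sigma_0/\sigma_1)$,

$$\|g-\Pi_hg\|_\mu\le\sigma_h\|g\|_F\quad(g\in F),\qquad\|g\|_\mu\le C_0\sigma_j\|g\|_F\quad(g\in Z_j). \tag{10}$$

*The iteration.* Define

$$C_1=\frac{2\kappa+\kappa L'm}{1-\beta}+m,\qquad B=1+L'(C_1+2),\qquad\eta=L'\big(C_0(h+1)+C_1\big)\sigma_h.$$

Let $h$ be the least level with $\eta\le c\varepsilon$, where $c\le1$ is a small constant. Then $\sigma_h^{-1}=\tilde O(\varepsilon^{-1})$ and $D_h=\tilde O(\varepsilon^{-2q})$.

Start from $Q^0=\pi$. Given $Q^i$, apply Theorem 2 for each $k$ and each $j\le h$, with

$$\psi=(\Pi_j-\Pi_{j-1})\psi_k,\qquad\theta=\theta_j=\sigma_h/\sigma_j .$$

Multiply the results by $L'$ and add them over $j$ to obtain a function $g_k^i$. Set $Q_k^{i+1}=\pi_k+\beta g_k^i$.

*The error.* Let $Q_k^*=\pi_k+\beta E_kV^*$, so that $V^*=f(Q^*)$. Let $U^0=\pi$ and $U_k^{i+1}=\pi_k+\beta E_kf(Q^i)$. We claim that

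$$\|Q_k^i\|_F\le B,\qquad\|Q_k^i-U_k^i\|_\mu\le\eta. \tag{11}$$

This is clear for $i=0$. Suppose it holds up to $i$, and put $\Delta_l=\max_k\|U_k^l-Q_k^*\|_\infty$. By (9), for $l\le i$,

$$\Delta_{l+1}\le\beta\|f(U^l)-V^*\|_\infty+\kappa L'\int|f(Q^l)-f(U^l)|\,d\mu\le\beta\Delta_l+\kappa L'm\eta .$$

Since $\Delta_0\le\kappa/(1-\beta)$, it follows that

$$\Delta_i\le\frac{\beta^i\kappa+\kappa L'm\eta}{1-\beta}. \tag{12}$$

Hence $\int|f(Q^i)|\,d\mu\le\|V^*\|_\infty+\Delta_i+m\eta\le C_1$, and so $\|E_kf(Q^i)\|_F\le L'C_1$.

Since $\sum_{j\le h}\theta_j\le2$, we get $\|g_k^i\|_F\le L'(C_1+2)$. By (10),

$$\|g_k^i-E_kf(Q^i)\|_\mu\le\sum_{j\le h}C_0\sigma_jL'\theta_j+\sigma_hL'C_1=\eta .$$

This proves (11) for $i+1$.

Because $\mu\{s^*\}=1/2$, the output $f(Q^i(s^*))$ has error at most $\Delta_i+\sqrt2\,\eta$. By (12), this is at most $\varepsilon/2$ after $O(\ln\varepsilon^{-1})$ steps if $c$ is small.

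*The cost.* Block $j$ has dimension $e=\tilde O(D_j)$. Since $q>1/2$,

$$\lambda_h^2\theta_j^{-2}=\sigma_j^2D_h\le D_h,\qquad\theta_j^{-2}D_j=\lambda_j^2\sigma_h^{-2}\le D_h^{1/q}\le D_h^2 .$$

So each use of Theorem 2 needs $\tilde O(D_h)$ points and $\tilde O(D_h^2)$ operations. Evaluating $g_k^i$ at these points takes another $\tilde O(D_h^2)$ operations. The coefficients are values of orthonormal basis functions, so they are bounded by $\kappa$.

Thus $(2q,4q)$ is attainable. Let $q$ decrease to $a^*/2$. △

An IID density bounded by 8 has $L_2$ norm at most $\sqrt8<3$, so it belongs to $P_3$. Theorems 1 and 4 therefore yield the following.

**Corollary 1.** *Let $0<p_\gamma\le1/2$ and $L\ge3$. For each of the classes $P_L$ and $\mathcal M_L$, the pair $(a,b)$ is attainable if and only if $a\ge1$ and $b\ge2$.*

## 7 Example: A Controlled Autoregressive Model

RTW illustrate their theory by pricing an asset whose state follows a truncated normal autoregression. Theorem 4 allows a decision maker to control such a process.

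Let $p_k(t|s)=\prod_{j\le d}g_{kj}(t_j|s_j)$, where $g_{kj}(\cdot|s)$ is the density on $[0,1]$ proportional to

$$\exp\Big(-\frac{(t-\alpha_{kj}-\xi_{kj}s)^2}{2v_j}\Big).$$

The drifts $\alpha_{kj}$ are arbitrary, and $|\xi_{kj}|\le1$. We assume that $\sum_j\gamma_j^{-1}v_j^{-2}<\infty$. For $\gamma_j=j^{-4}$ this is the condition on the variances in Theorem 8 of RTW.

We have $\partial_s\ln g_{kj}(t|s)=\xi_{kj}(t-\bar t)/v_j$, where $\bar t\in[0,1]$ is the conditional mean. Hence $|\partial_sg_{kj}(t|s)|\le v_j^{-1}e^{1/v_j}g_{kj}(t|0)$. Norms of tensor products multiply, so

$$\int\|p_k(t|\cdot)\|_F\,dt\le\prod_{j\ge1}\big(1+e^{2/v_j}\gamma_j^{-1}v_j^{-2}\big)^{1/2}<\infty.$$

For $\gamma_j=j^{-4}$ and any $\delta>0$, the Bellman problem for this model can therefore be solved with $O(\varepsilon^{-1-\delta})$ evaluations and $O(\varepsilon^{-2-\delta})$ operations, uniformly in $d$.

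## 8 Conclusion

In the cost model of Section 2, we have found all attainable pairs of exponents for Bellman's equation with IID densities. We have done the same for the Markov class $\mathcal M_L$ when $p_\gamma\le1/2$. The factor two in the bounds of RTW is unavoidable for (1) when the number of evaluations is minimal. For IID densities and slowly decreasing weights it can be avoided, at the rate of exchange given by Theorem 3.

The upper bounds use only that $f(0)=0$ and that $f$ is nonexpansive in the maximum norm. After subtracting $f(0)$, they hold for every quasi linear $f$ if one value of $f$ is charged as one operation. The lower bounds are proved for the maximum.

There are three limitations.

First, the lower bounds on arithmetic count programs. They show that hard densities exist, but say nothing about a particular model such as that of Section 7. They also do not cover constants of unlimited precision. Some restriction on stored data is necessary. By (8) and (9), the values of the payoffs on $X_h$, rounded to $O(\ln\varepsilon^{-1})$ digits, determine $V^*(s^*)$ to within $O(\sigma_h)$. An exponentially large precomputed table would therefore make the two exponents equal.

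Second, our quadrature points are obtained by the probabilistic method, and we have not bounded the cost of finding them.

Third, additional evaluations save arithmetic because each sample point carries $d$ precomputed numbers. Whether they reduce the total running time depends on the price of one evaluation.

For $\mathcal M_L$ with $p_\gamma>1/2$, we have determined the least exponent of arithmetic only at $a=a^*$. We do not know whether the rest of the segment in Theorem 3 is attainable when the densities depend on the state.

## 9 Appendix

We use Rudelson's inequality in the following form. Let $\phi$ be a random vector in a separable Hilbert space with $\|\phi\|\le\lambda$, and suppose that $\Sigma=\mathbb E\,\phi\otimes\phi$ has norm at most $\sigma^2$. Let $\hat\Sigma$ be the average of $N\ge2$ independent copies of $\phi\otimes\phi$. Then, with an absolute constant $C$,

$$\mathbb E\|\hat\Sigma-\Sigma\|\le C(\sigma\alpha+\alpha^2),\qquad\alpha=\lambda\sqrt{\frac{\ln N}N}. \tag{13}$$

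This is Theorem 3.1 of Rudelson and Vershynin (2007), applied to $\phi/\max(\sigma,C'\alpha)$ for a large constant $C'$. The bound does not involve the dimension, so it extends to Hilbert spaces by finite-dimensional projection. The other probabilistic tools below can be found in Vershynin (2018).

### 9.1 Proof of Lemma 2

Fix $\ell$, and write $\lambda,\sigma,D$ for $\lambda_\ell,\sigma_\ell,D_\ell$.

*A sparse grid.* In one variable let $I_0g=g(0)$. For $l\ge1$ let $I_l$ be piecewise linear interpolation at the multiples of $2^{1-l}$. These are orthogonal projections that increase to the identity. Put $J_0=I_0$ and $J_l=I_l-I_{l-1}$.

For $l\ge1$, a function in the range of $J_l$ has a zero within distance $2^{1-l}$ of every point. In the $j$th variable it therefore satisfies $g(t)^2\le\gamma_j2^{1-l}\|g\|^2$. Level $l\ge1$ adds at most $2^{l-1}$ nodes.

For $\mathbf l\in\mathbb N_0^d$ define

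$$J_{\mathbf l}=\bigotimes_jJ_{l_j},\qquad v(\mathbf l)=\prod_{l_j>0}\gamma_j2^{1-l_j},\qquad n(\mathbf l)=\prod_{l_j>0}2^{l_j-1}.$$

The $J_{\mathbf l}$ are mutually orthogonal projections that sum to the identity, and $\|J_{\mathbf l}g\|_\infty^2\le v(\mathbf l)\|J_{\mathbf l}g\|_F^2$. Since $q>\max(1/2,p_\gamma)$,

$$\sum_{\mathbf l}n(\mathbf l)^{1-q}v(\mathbf l)^q\le Z:=\prod_{j\ge1}\Big(1+\frac{\gamma_j^q}{1-2^{1-2q}}\Big)<\infty.$$

Define $\tau$ by $Z\tau^{1-q}=\lambda^2$, and let $\Lambda=\{\mathbf l:v(\mathbf l)\ge\tau n(\mathbf l)\}$. This set is downward closed because $\gamma_j\le1$. Moreover,

$$\sum_{\mathbf l\in\Lambda}n(\mathbf l)\le Z\tau^{-q}\le CD,\qquad\sum_{\mathbf l\notin\Lambda}v(\mathbf l)\le Z\tau^{1-q}=\lambda^2.$$

So $I=\sum_{\mathbf l\in\Lambda}J_{\mathbf l}$ uses a set $H$ of at most $CD$ nodes. The Cauchy–Schwarz inequality gives $\|g-Ig\|_\infty\le\lambda\|g\|_F$.

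Each $J_{\mathbf l}$ with $\mathbf l\in\Lambda$ is a signed sum of at most $|\Lambda|$ tensor product interpolants. Each of these forms convex combinations of values on $H$. Hence $\|Ig\|_\infty\le|\Lambda|^2\max_H|g|\le CD^2\max_H|g|$.

*Additional points.* Let $\phi(t)\in F$ represent the functional $g\mapsto(g-Ig)(t)$, and let $\Sigma=\int\phi\otimes\phi\,d\mu$. The vector $(\Sigma+\sigma^2)^{-1/2}\phi(t)$ has norm at most $\lambda/\sigma=\sqrt D$. Its second moment operator under $\mu$ has norm at most 1.

Apply (13) to this vector. We obtain $N\le C(\ell+1)D$ points $t_i$ such that the average $\hat\Sigma$ of the operators $\phi(t_i)\otimes\phi(t_i)$ satisfies $\Sigma-\hat\Sigma\le\frac12(\Sigma+\sigma^2)$. Equivalently $\Sigma\le2\hat\Sigma+\sigma^2$, and so

$$\|g-Ig\|_\mu\le\sqrt2\max_i|(g-Ig)(t_i)|+\sigma\|g\|_F.$$

Let $X_\ell$ consist of $H$, the points $t_i$, and $X_{\ell-1}$, where $X_{-1}=\emptyset$. Then $|X_\ell|\le C(\ell+1)D$. With $A=CD^2$ we have

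$$\|g\|_\infty\le A\max_{X_\ell}|g|+\lambda\|g\|_F,\qquad\|g\|_\mu\le A\max_{X_\ell}|g|+\sigma\|g\|_F. \tag{14}$$

This proves (8).

*Recovery.* Let $S:F\to\mathbb R^{X_\ell}$ be the sampling map. Put $\eta=\sigma/A$ and

$$R_\ell=S^*(SS^*+\eta^2)^{-1}S .$$

This operator has norm at most 1. The residual $u=g-R_\ell g=\eta^2(S^*S+\eta^2)^{-1}g$ satisfies $\|u\|_F\le\|g\|_F$ and $|Su|\le\eta\|g\|_F$. Applying (14) to $u$ gives both error bounds.

The vector of coefficients $\alpha_{\ell,x}(t)$ is $(SS^*+\eta^2)^{-1}SK(\cdot,t)$. Its norm is at most $\kappa/\eta\le C2^{C\ell}$. △

### 9.2 Proof of Lemma 3

Draw $t_1,\dots,t_N$ independently from $\mu$, and let $\phi(t)\in F$ represent $g\mapsto Ag(t)$. Let $\xi_1,\dots,\xi_N$ be independent standard normal variables. By symmetrization, the expected supremum of the quadrature error is at most $\sqrt{2\pi}\,N^{-1}\,\mathbb E\max_uY_u$, where

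$$Y_u=\sup_{g,\ |\zeta|\le1}\ \sum_i\xi_i\,G_{u,g}(t_i)\langle\zeta,\psi(t_i)\rangle .$$

Condition on the points. Since $f$ is nonexpansive, $|G_{u,g}|\le\lambda$. At each point we also have

$$\big(G_{u,g}\langle\zeta,\psi\rangle-G_{u,g'}\langle\zeta',\psi\rangle\big)^2\le2\sum_k\langle g_k-g_k',\phi\rangle^2+2\lambda^2\langle\zeta-\zeta',\psi\rangle^2 .$$

The Sudakov–Fernique inequality therefore bounds $\mathbb E_\xi Y_u$ by the expected supremum of

$$\sqrt2\sum_{i,k}\xi_{ik}\langle g_k,\phi(t_i)\rangle+\sqrt2\,\lambda\sum_i\xi_i'\langle\zeta,\psi(t_i)\rangle,$$

where the $\xi_{ik}$ and $\xi_i'$ are independent standard normal variables. That expectation is at most $\sqrt2\,(m+1)\lambda\sqrt N$.

Let $\hat\sigma^2$ be the norm of $N^{-1}\sum_i\phi(t_i)\otimes\phi(t_i)$. Then $\sum_iG_{u,g}(t_i)^2\le mN\hat\sigma^2$, so each $Y_u$ is a Lipschitz function of $\xi$ with constant $\hat\sigma\sqrt{mN}$. Gaussian concentration gives

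$$\mathbb E_\xi\max_uY_u\le\sqrt2\,(m+1)\lambda\sqrt N+\hat\sigma\sqrt{2mN\ln|\mathcal U|}.$$

Finally, (13) gives $\mathbb E\hat\sigma\le C(\sigma+\lambda\sqrt{\ln N/N})$. The asserted bound thus holds in expectation, and hence for some choice of points. △

## References

[1] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390, 2023.

[2] R. L. Bray, A comment on "Using randomization to break the curse of dimensionality", *Econometrica*, **90**, 1915–1929, 2022.

[3] C. Chow and J. Tsitsiklis, The complexity of dynamic programming, *J. Complexity*, **5**, 466–488, 1989.

[4] M. B. Giles, Multilevel Monte Carlo path simulation, *Operations Research*, **56**, 607–617, 2008.

[5] S. Heinrich, Monte Carlo complexity of global solution of integral equations, *J. Complexity*, **14**, 151–175, 1998.

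[6] D. Krieg and M. Ullrich, Function values are enough for $L_2$-approximation, *Found. Comput. Math.*, **21**, 1141–1151, 2021.

[7] Y. Li, R. Wang and D. P. Woodruff, Tight bounds for the subspace sketch problem with applications, *SIAM J. Comput.*, **50**, 1287–1335, 2021.

[8] E. Novak and H. Woźniakowski, On the cost of uniform and nonuniform algorithms, *Theor. Comput. Sci.*, **219**, 301–318, 1999.

[9] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[10] C. H. Papadimitriou and J. Tsitsiklis, Intractable problems in control theory, *SIAM J. Control Optim.*, **24**, 639–654, 1986.

[11] M. Rudelson and R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, *J. ACM*, **54**, Article 21, 2007.

[12] J. Rust, Using randomization to break the curse of dimensionality, *Econometrica*, **65**, 487–516, 1997.

[13] J. Rust, J. F. Traub and H. Woźniakowski, Is there a curse of dimensionality for contraction fixed points in the worst case?, *Econometrica*, **70**, 285–329, 2002. Numbering refers to the version of April 8, 2002.

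[14] C. E. Shannon, The synthesis of two-terminal switching circuits, *Bell System Tech. J.*, **28**, 59–98, 1949.

[15] I. H. Sloan and H. Woźniakowski, When are quasi-Monte Carlo algorithms efficient for high dimensional integrals?, *J. Complexity*, **14**, 1–33, 1998.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] G. W. Wasilkowski, Some nonlinear problems are as easy as the approximation problem, *Comput. Math. Appl.*, **10**, 351–363, 1984.

[18] G. W. Wasilkowski and H. Woźniakowski, There exists a linear problem with infinite combinatory complexity, *J. Complexity*, **9**, 326–337, 1993.

[19] G. W. Wasilkowski and H. Woźniakowski, Weighted tensor product algorithms for linear multivariate problems, *J. Complexity*, **15**, 402–447, 1999.
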